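# On LASSO Forecasts with Many Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** LASSO methods for predictive regression are ranked by their out-of-sample errors, whereas their theory under persistent predictors concerns coefficients and in-sample fit. We derive the limit distribution of the forecast error itself when the numbers of predictors and of stochastic trends are proportional to the sample size. The data are Gaussian, and stationary, local unit root and cointegrated predictors are mixed in an unknown way. Neither sparsity nor correct specification is assumed. We show that the forecast errors of plain LASSO, standardized LASSO, and any fixed number of rounds of adaptive LASSO with bounded weights are jointly asymptotically normal. Their covariance is recovered from a single fit by a Toeplitz sandwich of hat matrices and residuals, which gives forecast intervals that are valid after selection. For least squares we obtain the forecast variance in closed form, including the effect of endogeneity. We also construct a feasible correction that improves the LASSO forecast.

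## 1 Introduction

A predictive regression is run in order to forecast, and its user needs to know how large the forecast error will be. The question is difficult when the predictors have *mixed roots*, meaning that some are stationary, some are nearly integrated, and some of the latter are cointegrated.

Lee, Shi and Gao (2022; LSG henceforth) study LASSO in this setting without classifying the predictors. With a fixed number of regressors, they obtain consistent selection by running the adaptive LASSO twice. They compare methods by their mean prediction squared error (MPSE) in simulations and data. They leave two problems open: an extension to high dimensions through the theory of large random matrices, and uniformly valid forecasting after selection.

Later work has produced high-dimensional theory under sparsity. In that regime estimation error vanishes, so all consistent methods forecast equally well to first order. With 120 macroeconomic series and a window of 240 months, however, estimation error can be as large as the noise. For independent data it is measured by generalized cross-validation (GCV). For integrated data GCV fails, because the forecast is made at the edge of the sample, from predictors that are correlated with every observation used in the fit.

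The main contribution of this paper is the limit law of the forecast error in this regime, together with an estimator of that law. Let $r_t$ be the residuals, and let $M$ be the identity minus the hat matrix of the selected variables. Average $M$ along its diagonals to form an $L\times L$ Toeplitz matrix $T_L(\hat m)$. Form $T_L(\hat\nu)$ from the residual autocovariances. Theorem 2 shows that the out-of-sample errors are asymptotically normal, with covariance estimated by the leading block of
$$
T_L(\hat m)^{-1}\,T_L(\hat\nu)\,T_L(\hat m)^{-1\prime}.
$$
The error of this estimate is at most of order $L^{-1/2}$. A block version covers repeated adaptive LASSO. The formula does not involve the roots, the cointegration rank, the cointegrating vectors or the degree of endogeneity. It remains valid when the coefficients are estimated inconsistently, and even when the regression is spurious.

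Two consequences are explicit. First, in a benchmark model with $p$ exogenous predictors driven by $p_1$ stochastic trends, the MPSE of OLS is asymptotically
$$
\sigma^2\,\frac{n+p_1}{n-p}.
$$
Theorem 1 also gives the adjustment for endogeneity. Second, the LASSO forecast error can in general be predicted from suitably filtered residuals. Theorem 3 gives the gain from doing so.

The proof rests on the partial sums of the residuals. Many stochastic trends force these sums to stay bounded in mean square. We show that they solve a convolution equation with Gaussian input. In the interior of the sample, this equation identifies its own kernel from the hat matrix. At the end of the sample it is a Wiener–Hopf equation, whose solution is the forecast error.

**Literature Review.** Sparse regression with many persistent predictors is studied by Koo et al. (2020), Smeekes and Wijler (2021), Mei and Shi (2024), and Huang, Ing and Tsay (2025). Gao et al. (2026) treat inference on coefficients. Chen et al. (2026) obtain the oracle property under cointegration with folded concave penalties, and remark that dense regression under cointegration is unexplored. With a single integrated regressor, Wei (1987) and Ing and Sin (2006) find that estimation costs twice as much as with a stationary one. Theorem 1 extends their factor of two to proportional dimension.

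For independent data in proportional dimension, GCV is justified by Leeb (2008) for OLS and by Hastie et al. (2022) for ridge. Bayati, Erdogdu and Montanari (2013) and Bellec (2023) cover LASSO. The closest work on dependent data is Atanasov, Zavatone-Veth and Pehlevan (2024), who treat ridge regression, including correlated test points. Their predictors share one temporal correlation matrix, their noise is independent of the predictors, and their risk estimator requires the noise to have that same correlation matrix. Mixed-root predictive regressions violate all three conditions. Jiang et al. (2026) obtain jackknife intervals under mixing and stability conditions.

Several of our tools are borrowed. Normal approximation by the second-order Stein formula is due to Bellec and Zhang (2021, 2023), and the use of a Lipschitz extension follows Bellec (2023). Triangular matrices of traces appear for iterative algorithms with independent data in Bellec and Tan (2024). The net argument for singular values follows Litvak et al. (2005). Factorization and finite sections of Toeplitz operators are classical (Gohberg and Feldman, 1974).

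**Notation.** The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Two dots denote demeaning, and $\Pi$ is the demeaning matrix. Weak convergence is $\Longrightarrow$, and "wpa1" means with probability approaching one. A matrix sequence $(A_j)$ is identified with $A(\zeta)=\sum_jA_j\zeta^j$ on the unit circle, and $\int$ is the average over that circle. We write
$$
(A*x)_t=\sum_jA_jx_{t-j},\qquad T_L(A)=(A_{i-j})_{i,j=1}^L,\qquad \chi(\zeta)=|1-\zeta|^2 .
$$
The positive constants $c,C$ depend only on the constants in our assumptions. The *asymptotic MPSE* is the variance of the limit law of the forecast error.

Section 2 introduces the phenomenon with OLS. Section 3 contains the general model and the main theorem, and Section 4 specializes it to one round of LASSO. All proofs are in the appendix.

## 2 Least Squares with Many Unit Roots

### 2.1 Model

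Let $x_t$ be the $p$ predictors available for forecasting $y_t$, and suppose that
$$
y_t=\alpha^*+x_t'\theta^*+u_t,\qquad x_t=T\begin{pmatrix}x_{0t}\\x_{1t}\end{pmatrix},\qquad x_{1t}=(I+\Lambda_1/n)x_{1,t-1}+\eta_{t-1}. \tag{1}
$$
Here $x_{1t}$ collects $p_1$ stochastic trends, $x_{10}=0$, and $\|\Lambda_1\|$ is bounded. The invertible matrix $T$ is arbitrary, so the cointegrating vectors are unrestricted.

The vectors $(x_{0t},\eta_t,u_t)$ are iid centered Gaussian. Both $x_{0t}$ and $\eta_t$ have identity covariance, and $x_{0t}$ is independent of $(\eta_t,u_t)$. The error has variance $\sigma^2$. A fixed fraction $R^2<1$ of this variance is explained by $\eta_t$, which is the usual endogeneity of predictive regression.

### 2.2 Forecast Error

**Theorem 1.** *In model (1), let $p/n\to\tau<1$ and $p_1/n\to\tau_1>0$. The OLS forecast with an intercept satisfies*
$$
y_{n+1}-\hat y_{n+1}\Longrightarrow N\left(0,\ \sigma^2\,\frac{1+\tau_1}{1-\tau}\left\{1-R^2\,\frac{\tau_1(\tau+\tau_1)}{(1+\tau_1)^2}\right\}\right).
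$$
*The GCV criterion satisfies*
$$
\frac{n^{-1}\sum_tr_t^2}{(1-p/n)^2}\ \overset p\to\ \frac{\sigma^2}{1-\tau}\left\{1-R^2\frac{\tau_1}{1+\tau_1}\right\}.
$$

Each dimension is charged once through $1-\tau$, and each stochastic trend is charged again through $1+\tau_1$. The asymptotic MPSE exceeds the limit of GCV by a factor of at least $1+\tau_1$. Endogeneity biases the coefficients, yet it lowers the MPSE.

**Remark 1.** DGP 1 of LSG has nine random walks, of which the oracle uses three. The table compares their simulated ratio of oracle MPSE to OLS MPSE with Theorem 1 at $R^2=0$. The endogeneity term would change the entries by less than two percent.

| $n$ | 80 | 120 | 200 | 400 | 800 |
|---|---|---|---|---|---|
| LSG, simulated | 0.861 | 0.909 | 0.943 | 0.970 | 0.984 |
| Theorem 1 | 0.860 | 0.905 | 0.942 | 0.970 | 0.985 |
| Independent-data formula | 0.922 | 0.949 | 0.970 | 0.985 | 0.992 |

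## 3 Adaptive LASSO with Mixed Roots

### 3.1 Model

Stack $z_t=(y_t,x_t')'$. Up to an arbitrary constant vector, which the intercept removes, let
$$
z_t=(I+\Lambda/n)z_{t-1}+v_t,\qquad v_t=\sum_{j\ge0}\Theta_j\varepsilon_{t-j},\qquad \varepsilon_t\sim\text{iid }N(0,I). \tag{2}
$$
Put $\Gamma_j=\mathbb Ev_tv_{t-j}'$, so that $\Gamma(\zeta)=\Theta(\zeta)\Theta(\zeta)^*$. All parameters may change with $n$. We fix constants $K>1$ and $\rho\in(0,1)$ and a maximal horizon $H\ge1$.

**Assumption 1.** $p\le Kn$, $\|\Lambda\|\le K$ and $\|\Theta_j\|\le K\rho^j$. The initial value $z_0$ is a linear function of $(\varepsilon_t)_{t\le0}$ with $\|\operatorname{Var}z_0\|\le K$.

**Assumption 2.** $\Gamma(\zeta)\succeq K^{-1}|1-\zeta^H|^2I$ on the unit circle, and $\operatorname{tr}\Gamma(1)\ge n/K$.

**Remark 2.** A stationary variable or a cointegrating residual enters $v_t$ in differenced form, so $\Gamma(1)$ may be singular. Hence the triangular system of LSG has the form (2).

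The first part of Assumption 2 excludes exact dynamic identities among the series. It allows the moving-average errors created by overlapping $H$-period returns. The second part says that the number of stochastic trends is of order $n$. No regression equation is imposed, and $y_t$ need not be cointegrated with $x_t$.

### 3.2 Repeated LASSO

Fix a number of rounds $J$ and set $\hat\theta^0=0$. Round $k=1,\dots,J$ computes
$$
\hat\theta^k\in\arg\min_\theta\Big\{\tfrac12\|\ddot y-\ddot X\theta\|^2+\sum_{j=1}^pw_j^k|\theta_j|+\tfrac{\mu_k}2\|\theta\|^2\Big\},\qquad
w_j^k=\sqrt n\,\omega_{kj}\big(\sqrt n\,\hat\theta_j^{k-1}\big)+\lambda_k\hat\sigma_j . \tag{3}
$$
Here $\hat\sigma_j$ is the sample standard deviation of predictor $j$. If there are several minimizers, we take one with the fewest nonzero entries.

**Assumption 3.** The tuning quantities are nonrandom, with $0\le\lambda_k\le K$ and $0\le\mu_k\le Kn$. Each $\omega_{kj}:\mathbb R\to[0,K]$ is continuously differentiable with $|\omega_{kj}'|\le K$. Each round satisfies at least one of the following:

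- (a) $p\le(1-1/K)n$;
- (b) $\mu_k\ge n/K$;
- (c) wpa1 the round selects at most $(1-1/K)n/2$ variables.

Cases (b) and (c) allow $p>n$.

**Example 1.** One round gives OLS, ridge, the elastic net, plain LASSO with a penalty of order $\sqrt n$, and standardized LASSO with a penalty of order one. These are the orders at which screening begins in Corollaries 1(b) and 2(b) of LSG.

An OLS or ridge round followed by $\omega(x)=\lambda(x^2+\epsilon^2)^{-\gamma/2}$ is the adaptive LASSO with bounded weights. For a bounded-weight twin adaptive LASSO, add two rounds. The first refits, with $\omega$ large at zero and vanishing outside a neighborhood of zero. The second repeats the adaptive step.

A constant $\omega$ ignores the preceding round, so (3) can also list competing estimators.

### 3.3 Forecast Errors

The forecast of round $k$ is $\hat y^k_{n+h}=\bar y+(x_{n+h}-\bar x)'\hat\theta^k$. Let $e_{n+h}\in\mathbb R^J$ collect the errors $y_{n+h}-\hat y_{n+h}^k$, and put $e=(e_{n+1}',\dots,e_{n+H}')'$. With overlapping $H$-period returns, $y_n$ is the last return completed when $x_{n+H}$ is observed, so the relevant error is $e_{n+H}$.

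Let $\mathcal A$ be the set selected in round $k$. Let $G^k$ be $(\ddot X_{\mathcal A}'\ddot X_{\mathcal A}+\mu_kI)^{-1}$, padded with zeros to size $p\times p$. Let $N^k$ be the diagonal matrix with entries $n\operatorname{sgn}(\hat\theta_j^k)\,\omega_{kj}'(\sqrt n\,\hat\theta_j^{k-1})$. Define
$$
G^{kk}=G^k,\qquad G^{kl}=-G^kN^kG^{k-1,l}\ \ (l<k),\qquad G^{kl}=0\ \ (l>k),
$$
$$
M^{kl}=1\{k=l\}\Pi-\ddot XG^{kl}\ddot X'.
$$
The matrix $M^{kl}$ measures how the residuals of round $k$ respond to the dependent variable used in round $l$.

Let $M_{ts}$ be the $J\times J$ matrix of $(t,s)$ entries of the $M^{kl}$. Let $r_t\in\mathbb R^J$ collect the residuals. Both are zero outside the sample. Set
$$
\hat m_j=\frac1n\sum_tM_{t,t-j},\qquad \hat\nu_j=\frac1n\sum_tr_tr_{t-j}'.
$$
For $L\ge H$, let $\hat\Omega_L$ be the leading $HJ\times HJ$ block of
$$
T_L(\hat m)^{-1}\,T_L(\hat\nu)\,T_L(\hat m)^{-1\prime}. \tag{4}
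$$
When $J=L=1$, this is GCV.

**Theorem 2.** *Under Assumptions 1–3 there are nonrandom covariance matrices $\Omega_n$, with diagonal entries in $[c,C]$, that have the following properties.*

*(a) Asymptotic distribution: the bounded Lipschitz distance between the law of $e$ and $N(0,\Omega_n)$ tends to zero.*

*(b) Estimation: for every fixed $L\ge H$, wpa1 the matrix $T_L(\hat m)$ is invertible and*
$$
\|\hat\Omega_L-\Omega_n\|\le CL^{-1/2}.
$$
*The constants depend only on $(K,\rho,J,H)$.*

**Corollary 1.** *Let $\hat s_{hk}^2$ be the diagonal entry of $\hat\Omega_L$ for horizon $h$ and round $k$. Then*
$$
\limsup_{n\to\infty}\ \sup_x\left|P\left(\frac{y_{n+h}-\hat y^k_{n+h}}{\hat s_{hk}}\le x\right)-P\big(N(0,1)\le x\big)\right|\le CL^{-1/2}.
$$
*If $L\to\infty$ slowly enough, the normal forecast interval has exact asymptotic coverage.*

**Remark 3.** The results hold along every sequence of parameters that satisfies the assumptions. They are therefore uniform over roots, cointegration structures and coefficients, including coefficients near the selection threshold.

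Part (b) also justifies a choice among finitely many methods or tuning parameters. Wpa1, the one with the smallest $\hat s^2_{hk}$ has an asymptotic MPSE within $2CL^{-1/2}$ of the best.

## 4 One Round of LASSO

When $J=1$, formula (4) has a simple spectral form. It also yields a better forecast. Let $(\hat q_0,\dots,\hat q_{L-1})$ be the first row of $T_L(\hat m)^{-1}$, and define the filtered residuals
$$
\hat\xi_t=\sum_{j<L}\hat q_jr_{t+j}.
$$
Fit an autoregression of order $\ell$ to $\hat\xi$ by the Yule–Walker equations. With its coefficients $\hat\alpha_i$, set
$$
\tilde y_{n+1}=\hat y_{n+1}+\sum_{i=1}^\ell\hat\alpha_i\hat\xi_{n+1-i}.
$$

**Theorem 3.** *Let Assumptions 1–3 hold with $J=1$. Suppose that every $\hat m_j$ and $\hat\nu_j$ converges in probability, as is the case along a further subsequence of any subsequence. The limits are the Fourier coefficients of nonrandom functions $m$ and $\nu$, and the following statements hold.*

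*(a) The one-step asymptotic MPSE is*
$$
\exp\Big(-\int\log m\Big)\int\frac\nu m .
$$

*(b) As $n$, $L$ and $\ell$ tend to infinity in that order, $y_{n+1}-\tilde y_{n+1}$ is asymptotically centered normal with variance*
$$
\exp\Big(-\int\log m\Big)\exp\Big(\int\log\frac\nu m\Big).
$$
*This is strictly smaller than the variance in (a), unless $\nu/m$ is constant.*

**Remark 4.** The proof shows that the out-of-sample error behaves as the next term of the sequence $\hat\xi_t$. The correction replaces the arithmetic mean of $\nu/m$ by its geometric mean. It is related to intercept correction (Clements and Hendry, 1996), with the filter chosen to undo the smoothing done by the fit.

For OLS in model (1), the gain is positive exactly when $R^2>0$, although the regression errors are iid.

## 5 Conclusion

With many stochastic trends, the forecast errors of LASSO and of its adaptive repetitions are asymptotically normal. Their covariance can be read from one fit without classifying any predictor. This yields forecast intervals after selection and a justified criterion for comparing methods.

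The results have limits. We assume Gaussian innovations and a number of trends proportional to $n$. Our assumptions exclude pervasive factors, several lags of the same series, and the unbounded weights of the original adaptive LASSO. We prove convergence in distribution, not convergence of moments, and we give no explicit growth rate for $L$.

## A Technical Appendix

We use two published facts about a standard Gaussian vector $W$. For measurable sets $A,A'$ (Maurey, 1991),
$$
P(W\in A)\,P(W\in A')\le\exp\{-\operatorname{dist}(A,A')^2/4\}. \tag{G1}
$$
For a Lipschitz vector field $\varphi$ (Bellec and Zhang, 2021),
$$
\mathbb E\{W'\varphi(W)-\operatorname{div}\varphi(W)\}^2=\mathbb E\|\varphi\|^2+\mathbb E\operatorname{tr}\{(\partial\varphi)^2\}. \tag{G2}
$$

### A.1 Proofs in Section 3

Let $Z$ have rows $z_t'$ for $1\le t\le n$, and let $\Delta Z$ have rows $\Delta z_t'$ for $2\le t\le n$. Put $b^k=(1,-\hat\theta^{k\prime})'$ and $b=(b^1,\dots,b^J)$. Then $b'(z_t-\bar z)$ equals $r_t$ in the sample and $e_t$ after it. Set $e_t=0$ for $t\le n$.

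The partial sums $S_t=\sum_{s\ge t}r_s$ vanish outside $2\le t\le n$. They satisfy
$$
r_t=S_t-S_{t+1},\qquad \sum_tr^k_tz_t=\sum_tS^k_t\Delta z_t .
$$

All data are linear functions of $Y=(z_0,v_1,\dots,v_{n+H})$, and $\|\operatorname{Var}Y\|\le C$. By (2), $\|z_t\|\le C\sqrt n\|Y\|$. Hence the linear map $Y\mapsto(z_0,\Delta z_1,\dots,\Delta z_{n+H})$ has norm at most $C$.

**Lemma A.1.** *There is a set $\mathcal E$ of values of $Y$, with $\mathcal E=-\mathcal E$ and $P(\mathcal E)\to1$, on which all $\hat\sigma_j>0$ and, for every $k$,*
$$
\|\Delta Z\|+\|r^k\|+\|S^k\|\le C\sqrt n,\quad \max_t\|z_t\|\le Cn,\quad \|b^k\|\le C,\quad \|G^k\|\le C/n,\quad \operatorname{tr}M^{kk}\ge cn .
$$
*For $Y,\tilde Y\in\mathcal E$,*
$$
\sqrt n\|b^k-\tilde b^k\|+\|r^k-\tilde r^k\|\le C\min\big\{\|Z-\tilde Z\|_F,\ n^{1/4}\|Y-\tilde Y\|^{1/2}\big\}. \tag{A.1}
$$

**Proof.** Every event used below is symmetric in $Y$. By a net argument, the matrix with rows $z_0,\Delta z_1,\dots,\Delta z_{n+H}$ has norm at most $C\sqrt n$ wpa1. This bounds $\Delta Z$ and $z_t$.

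*Step 1: curvature.* Fix a unit vector $\theta$. By Assumption 2, the part of $\Delta X\theta$ that comes from $v$ has covariance at least $K^{-1}T_{n-1}(|1-\zeta^H|^2)$. This Toeplitz matrix is a direct sum of $H$ matrices $T_N(\chi)$, whose eigenvalues are $4\sin^2\{\pi j/(2N+2)\}$. The remaining part, which comes from $\Lambda z_{t-1}/n$, has expected squared norm at most $C$.

By Weyl's inequality for singular values, $\operatorname{Var}(\Delta X\theta)$ has at least $(1-1/(2K))n$ eigenvalues above $c$. Thus
$$
P(\|\Delta X\theta\|\le2\epsilon\sqrt n)\le(C\epsilon)^{(1-1/(2K))n}.
$$
The unit vectors with at most $(1-1/K)n$ nonzero entries have an $\epsilon/C$-net of size $2^p(C/\epsilon)^{(1-1/K)n}$. For small $\epsilon$, a union bound gives $\|\Delta X\theta\|\ge\epsilon\sqrt n$ for all of them wpa1. In particular, $\hat\sigma_j>0$.

By Assumption 3,
$$
n\|\theta\|^2\le C(\|\Delta X\theta\|^2+\mu_k\|\theta\|^2) \tag{A.2}
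$$
whenever $\theta$ is supported on the union of two sets selected in round $k$. Since $\|\Delta X\theta\|\le2\|\ddot X\theta\|$, the chosen minimizer is unique and $\|G^k\|\le C/n$.

*Step 2: the trends control partial sums.* We claim that wpa1 every $r\in\mathbb R^n$ with zero sum and partial sums $S$ satisfies
$$
\sqrt n\|S\|\le C(\|X'r\|+\sqrt n\|r\|). \tag{A.3}
$$
Let $\mathcal L$ be spanned by the eigenvectors of $T_{n-1}(\chi)$ with eigenvalue at most $\epsilon^2$. Its dimension is at most $\epsilon n$. Take a unit vector $(a_t)_{t=2}^n\in\mathcal L$, padded with zeros. By (2),
$$
\sum_ta_t\Delta z_t=A_0z_0+\sum_{t=1}^nA_tv_t,\qquad A_t=a_tI+\frac\Lambda n\sum_{t<s\le n}A_s .
$$
Gronwall's inequality gives $\|A_t-a_tI\|\le Cn^{-1/2}$. Therefore, with $A_{n+1}=0$,
$$
\|A_0\|^2+\|A_1\|^2+\sum_{t=1}^n\|A_t-A_{t+1}\|^2\le C(\epsilon^2+1/n).
$$
Multiplying the recursion by $\Theta(1)$ also gives
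$$
\sum_{t=1}^n\|A_t\Theta(1)\|_F^2\ge\|\Theta(1)\|_F^2/(1+K)^2\ge cn .
$$

Write $v_t=\Theta(1)\varepsilon_t+\Delta\tilde v_t$, where $\tilde v$ has bounded spectral density, and sum by parts. The terms in $\tilde v$ and $z_0$ have second moment at most $C(n\epsilon^2+1)$. The $y$ coordinate has variance at most $C$. Hence $\mathbb E\|\Delta X'a\|^2\ge cn$ for small $\epsilon$.

By Gaussian concentration, $\|\Delta X'a\|\ge c\sqrt n$ outside an event of probability $e^{-cn}$, with $c$ independent of $\epsilon$. For small $\epsilon$, a net of size $C^{\epsilon n}$ makes this uniform over unit vectors of $\mathcal L$. The component of $S$ orthogonal to $\mathcal L$ has norm at most $\|r\|/\epsilon$. Since $X'r=\Delta X'S$, (A.3) follows.

*Step 3: size of the fit.* Drop the index $k$. We have $\|w\|\le Cn$, so the KKT conditions give $\|X'r\|\le Cn+\mu\|\hat\theta\|$. They also give
$$
\|r\|^2+\mu\|\hat\theta\|^2\le r'y=S'\Delta y\le C(n+\mu\|\hat\theta\|+\sqrt n\|r\|),
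$$
where the last step uses (A.3). The left side is therefore at most $Cn$. Then (A.3) bounds $S$, and (A.2) bounds $b$.

In cases (a) and (c), $\operatorname{tr}M^{kk}\ge n-1-|\mathcal A|\ge cn$. In case (b), take the orthonormal discrete cosine vectors $a$ with frequency at least $\pi/2$. Their partial sums have norm at most one, so $\|\ddot X'a\|\le C\sqrt n$. By Jensen's inequality,
$$
a'M^{kk}a=a'(I+\ddot X_{\mathcal A}\ddot X_{\mathcal A}'/\mu)^{-1}a\ge c .
$$
Since $M^{kk}\succeq0$, the trace bound follows.

*Step 4: stability.* Put $\Xi=\Pi(Z-\tilde Z)$ and $\theta=\hat\theta^k(Y)-\hat\theta^k(\tilde Y)$. Then
$$
\Pi X\theta=\tilde r-r+\Xi\tilde b,\qquad \Pi\tilde X\theta=\tilde r-r+\Xi b .
$$
Subtract the two KKT conditions and multiply by $\theta$. Monotonicity of the subgradient gives
$$
\|r-\tilde r\|^2+\mu\|\theta\|^2\le r'\Xi\tilde b-\tilde r'\Xi b+\|w-\tilde w\|\,\|\theta\|.
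$$

Let $d_k$ be the left side of (A.1), with $d_0=0$. The quantity $r'\Xi\tilde b-\tilde r'\Xi b$ is at most $Cd_k\|\Xi\|_F$. By summation by parts, it is also at most $C\sqrt n\|\Delta\Xi\|_F$. Moreover,
$$
\|w-\tilde w\|\le C\sqrt n\,d_{k-1}+Cn^{-1/2}\|\Xi\|_F,\qquad \|\Xi\|_F/n\le\|\Delta\Xi\|_F\le2\|\Xi\|_F .
$$
Together with (A.2), these bounds yield
$$
d_k^2\le C\big\{\min(d_k\|\Xi\|_F,\ \sqrt n\|\Delta\Xi\|_F)+\|\Delta\Xi\|_F^2+d_{k-1}^2\big\}.
$$
Now (A.1) follows by induction, because $d_k\le C\sqrt n$ and $\|\Delta\Xi\|_F\le C\|Y-\tilde Y\|$. ∎

**Lemma A.2.** *Each of $b'b$, $b'\Gamma_jb$ and $\hat\nu_j$ differs from a bounded nonrandom sequence by $o_p(1)$. Moreover, wpa1,*
$$
\max_t\|r_t\|\le Cn^{1/3},\qquad \max_t\|b'\Lambda z_t\|/n\le Cn^{-1/6}. \tag{A.4}
$$

**Proof.** Let $\varphi$ be an entry of one of the three statistics, of $r_t/\sqrt n$, or of $b'\Lambda z_t/n$. By Lemma A.1, on $\mathcal E$ it is bounded and satisfies
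$$
|\varphi(Y)-\varphi(\tilde Y)|\le Cn^{-1/4}\|Y-\tilde Y\|^{1/2}.
$$
By (G1), given $\mathcal E$ it deviates from its median by more than $x$ with probability at most $Ce^{-cnx^4}$. The last two statistics are odd in $Y$, so their medians are zero. Take $x=n^{-1/6}$ and a union bound over $t$. ∎

We add (A.4) to the definition of $\mathcal E$. By (A.1) and Kirszbraun's theorem, $\sqrt n\,b$ and $r$ extend from $\mathcal E$ to $C$-Lipschitz functions of $Z$ with norm at most $C\sqrt n$. We use these extensions below.

Border each $G^{kl}$ with a zero row and column for the $y$ coordinate. Let $\varsigma^l$ be the diagonal matrix of signs of $\hat\theta^l$. For a fixed sign pattern in all rounds, the KKT conditions give a continuously differentiable formula for $b$. Locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Hence, almost surely on $\mathcal E$,
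$$
\begin{aligned}
db^k&=-\sum_lG^{kl}\{dZ'r^l+\ddot Z'dZ\,b^l-\lambda_l\varsigma^ld\hat\sigma\},\\
dr^k&=\sum_lM^{kl}dZ\,b^l-\sum_l\ddot ZG^{kl}\{dZ'r^l-\lambda_l\varsigma^ld\hat\sigma\}.
\end{aligned} \tag{A.5}
$$
Here $\|d\hat\sigma\|\le n^{-1/2}\|dZ\|_F$. Since $\|\ddot ZG^k\|^2\le\|G^k\|$ and $\|N^k\|\le Kn$,
$$
\|G^{kl}\|\le C/n,\qquad \|\ddot ZG^{kl}\|+\|G^{kl}\ddot Z'\|\le Cn^{-1/2},\qquad \|M^{kl}\|\le C. \tag{A.6}
$$

Let $U$ be a vector that is linear in the innovations, and let $\varphi$ be a Lipschitz function of $Z$ of the same dimension as $U$. Write $U$ and $Z$ as linear images of one standard Gaussian vector. Then (G2) gives
$$
\mathbb E\Big\{U'\varphi-\sum_i\partial\varphi_i[\mathbb E ZU_i]\Big\}^2\le\|\operatorname{Var}U\|\,\mathbb E\|\varphi\|^2+\|\operatorname{Cov}(Z,U)\|^2\,\mathbb E\|\partial\varphi\|_F^2, \tag{A.7}
$$
where $\partial\varphi_i[\cdot]$ is a directional derivative.

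For $U\in\mathbb R^{1+p}$, let $\delta^k(U)$ be the expression in braces with $\varphi=b^k$, and put $\delta=(\delta^1,\dots,\delta^J)'$. This map is linear in $U$. For $U$ of any dimension, put
$$
\gamma(U)=\sum_{s=0}^n\|\mathbb Ez_sU'\|.
$$

**Lemma A.3.**

*(a) $\mathbb E\|\delta(U)\|^2\le C\{\|\operatorname{Var}U\|+\gamma(U)^2\}$.*

*(b) On $\mathcal E$,*
$$
\delta^k(U)=U'b^k+\sum_{l,s}S_s^l\operatorname{tr}(G^{kl}\,\mathbb Ev_sU')+O(n^{-1/2}\gamma(U)).
$$

*(c) Let $W$ be a standard Gaussian vector, linear in the innovations, with $\gamma(W)$ bounded. There is a bounded $\bar b$, independent of $W$, such that for every nonrandom $A$ of bounded norm,*
$$
\mathbb E\|b-\bar b\|^2+\mathbb E\|\delta(AW)-\bar b'AW\|^2\to0 .
$$
*The convergence is uniform over $W$ and $A$ with given bounds.*

**Proof.** Part (a) follows from (A.7), since $\|\partial b^k\|_F^2\le C(1+p)/n$.

For (b), insert $dz_s=(\mathbb Ez_sU')x$ in (A.5) and take the trace of the map $x\mapsto db^k$. By (A.6), the second and third terms contribute $O(n^{-1/2}\gamma(U))$. The first contributes
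$$
-\sum_{l,s}S_s^l\operatorname{tr}(G^{kl}\,\mathbb E\Delta z_sU').
$$
Replacing $\Delta z_s$ by $v_s$ costs at most $Cn^{-1}\max_s\|S_s\|\,\gamma(U)$, which is of the stated order.

For (c), put $Z^\perp=Z-\mathbb E(Z\mid W)$ and $\bar b=\mathbb E(b\mid Z^\perp)$. Consider the Jacobian of $b^k$ in $W$, with $Z^\perp$ fixed. Its Frobenius norm is at most $C\gamma(W)$ everywhere. On $\mathcal E$ it is at most $Cn^{-1/6}\gamma(W)$, by (A.4)–(A.6). Its expected square therefore tends to zero. Apply the Gaussian Poincaré inequality to $b^k$, and (G2) to $A'(b^k-\bar b^k)$, both conditionally on $Z^\perp$. ∎

Define $J\times J$ symbols by
$$
\Sigma_j^{kl}=\operatorname{tr}(G^{kl}\Gamma_{-j}),\qquad D_n=\chi I+\Sigma .
$$
The symbol $D_n$ is lower triangular, with real diagonal entries $D_n^{kk}\ge\chi$. On $\mathcal E$ its coefficients are bounded by $C\rho^{|j|}$. It is therefore tight in the Banach algebra $\mathcal W$ with norm $\sum_j(1+|j|)^3\|A_j\|$.

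From any subsequence we extract a further one along which
$$
b'b\overset p\to B,\qquad b'\Gamma b\overset p\to f,\qquad \hat\nu_j\overset p\to\nu_j,\qquad (D_n,\hat m)\Longrightarrow(D,m).
$$
Convergence of $\hat m$ is coefficientwise. The limits $B$, $f$ and $\nu$ are nonrandom, and $\nu$ is a positive semidefinite matrix measure. The function $m$ is bounded and lower triangular, with $m^{kk}\ge0$ and $\int m^{kk}\ge c$. The assumptions and Lemma A.1 give
$$
c|1-\zeta^H|^2B\preceq f\preceq CB,\qquad B\succeq\mathbf 1\mathbf 1',\qquad \int\chi^{-1}\,d(\operatorname{tr}\nu)\le C. \tag{A.8}
$$
The last bound holds because $\hat\nu/\chi$ is the periodogram of $S$. In particular, $\nu$ has no atom at $\zeta=1$.

Put $g_t=v_t-v_{t+1}$, and let $\mathcal I$ be the set of integers in $[n^{1/4},n-n^{1/4}]$.

**Lemma A.4.** *Fix $\ell$. The following limits hold in quadratic Wasserstein distance.*

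*(a) $(\delta(v_t))_{n-\ell\le t\le n+H}$ converges to a segment of the centered stationary Gaussian sequence with spectral density $f$.*

*(b) Uniformly in $t\in\mathcal I$, $(\delta(g_{t+i}))_{|i|\le\ell}$ converges to a segment of the corresponding sequence with spectral density $\chi f$.*

*Moreover,*
$$
\gamma(v_t)\le C(1+|n-t|),\qquad \mathbb Ez_sg_t'=\Gamma_{s-t}+O(1/n)\quad(t\in\mathcal I,\ 0\le s\le n). \tag{A.9}
$$

**Proof.** We have $\|\mathbb Ez_s\varepsilon_i'\|\le C\,1\{s\ge i\}$, so $\gamma(\varepsilon_i)\le C(1+|n-i|)$. For $i\ge1$, (2) also gives
$$
\mathbb Ez_s(\varepsilon_i-\varepsilon_{i+1})'=\Theta_{s-i}+O(1/n),
$$
where $\Theta_j=0$ for $j<0$. Thus $\gamma(\varepsilon_i-\varepsilon_{i+1})\le C$. Summing against the $\Theta_j$ proves (A.9).

Truncate the moving average in (2) at lag $q$. By these bounds and Lemma A.3(a), each $\delta$ in the statement changes in $L^2$ by at most $C_\ell(1+q)\rho^q+o(1)$.

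The truncated vectors have the form $AW$ of Lemma A.3(c). In (a), $W$ consists of the last finitely many innovations. In (b), it is an orthonormalization of finitely many consecutive differences $\varepsilon_i-\varepsilon_{i+1}$. Given $\bar b$, the variables $\bar b'AW$ are Gaussian. Their covariances are bounded and differ from the asserted ones by $O(\rho^q)+o_p(1)$. Let $n\to\infty$ and then $q\to\infty$. ∎

**Lemma A.5.** *Almost surely, $\nu$ has the density*
$$
\nu=\chi D^{-1}fD^{-1*},\qquad\text{and}\qquad Dmf=\chi f . \tag{A.10}
$$
*For every nonrandom $\beta$ of bounded norm and every fixed $j$,*
$$
\frac1n\sum_{t\in\mathcal I}r_{t+j}\,g_t'\beta=(\hat m\,b'\Gamma\beta)_j+o_p(1). \tag{A.11}
$$

**Proof.** By Lemma A.3(b), (A.4) and (A.9), on $\mathcal E$ we have
$$
\delta(g_t)=(D_n*r)_t+O(n^{-1/6}),\qquad t\in\mathcal I. \tag{A.12}
$$
By (A.4), dates outside $\mathcal I$ contribute $O(n^{-1/12})$ to the sample second moments of $r$ and $D_n*r$.

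Cut $\mathcal I$ into blocks of length $\ell$. By Lemma A.4(b), each block average of $\delta(g_t)\delta(g_{t-j})'$ is within $C\ell^{-1/2}+o(1)$ of $(\chi f)_j$ in $L^1$. Hence $(D_n\hat\nu D_n^*)_j\to(\chi f)_j$ in probability, and $D\nu D^*=\chi f$. The matrix $D$ is invertible for $\zeta\ne1$, and $\nu$ has no atom at $1$. This proves the first identity.

Next apply (A.7) with $U=(g_t)_{t\in\mathcal I}$ and $\varphi=(r^k_{t+j}\,\beta)_{t\in\mathcal I}$, where $\beta$ is either nonrandom or a column $b^l$. By (A.9), $\|\operatorname{Cov}(Z,U)\|\le C$. Also $\|\varphi\|^2+\|\partial\varphi\|_F^2\le Cn$. The product rule gives
$$
\sum_{t\in\mathcal I}r^k_{t+j}\,\delta_\beta(g_t)=\sum_{t\in\mathcal I}\partial r^k_{t+j}\big[(\mathbb EZg_t')\beta\big]+O_p(\sqrt n).
$$
Here $\delta_\beta(g_t)$ is $g_t'\beta$ in the first case and $\delta^l(g_t)$ in the second.

By (A.4)–(A.6) and (A.9), the summand on the right is the $k$th entry of
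$$
\sum_sM_{t+j,s}\,b'\Gamma_{s-t}\beta+O(n^{-1/6}).
$$
Its average over $t$ is $(\hat m\,b'\Gamma\beta)_j+o(1)$. This proves (A.11). Taking $\beta=b^l$ and using (A.12) gives $\nu D^*=mf$. Multiplication by $D$ yields the second identity in (A.10). ∎

Different rounds may be asymptotically collinear, so $B$ may be singular. Let $\mathcal V$ be its range. Let the columns of $\iota$ be a basis of $\mathcal V$ in column echelon form.

**Lemma A.6.** *Almost surely, the following statements hold.*

*(a) $D\iota=\iota D_{\mathcal V}$ for a nonrandom lower triangular symbol $D_{\mathcal V}$, and $m\iota=\chi D^{-1}\iota$.*

*(b) Every $D^{kk}$ is positive on the whole circle.*

**Proof.** If $Bx=0$, then $\|bx\|\to0$ in probability. By Lemma A.1 and (A.4),
$$
\int\chi\,x'\hat\nu x=\frac1n\big\{\|\Delta Z\,bx\|^2+(x'r_1)^2+(x'r_n)^2\big\}\overset p\to0 .
$$
So the range of $\nu$ lies in $\mathcal V$. By (A.8), $f$ has range $\mathcal V$ almost everywhere. Now (A.10) shows that $D$ preserves $\mathcal V$ and that $m\iota=\chi D^{-1}\iota$.

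In the echelon basis, $D_{\mathcal V}$ is lower triangular, and its diagonal entries are among the $D^{kk}$. Write $f=\iota f_{\mathcal V}\iota'$. The matrix $D_{\mathcal V}^{-1}f_{\mathcal V}D_{\mathcal V}^{-1*}$ is determined by $\nu$. Uniqueness of the Cholesky factor therefore determines $D_{\mathcal V}$ from $f$ and $\nu$. This proves (a).

Near $\zeta=1$, $f_{\mathcal V}$ dominates a positive multiple of $\chi I$. By (A.8) and (A.10), $\chi/(D^{kk})^2$ is thus integrable for each diagonal entry $D^{kk}$ of $D_{\mathcal V}$. If this smooth nonnegative entry vanished at $1$, it would be at most $C\chi$. Then $1/\chi$ would be integrable, which is false. Hence $D_{\mathcal V}(1)$ is invertible.

Since $\mathbf 1\in\mathcal V=D(1)\mathcal V$, no row of $D(1)$ vanishes. On the other hand, $G^{kl}$ equals $(G^k)^{1/2}$ times a matrix of bounded Frobenius norm. The Cauchy–Schwarz inequality for traces gives $|D^{kl}(1)|^2\le CD^{kk}(1)$. Thus $D^{kk}(1)>0$ for every $k$. Elsewhere $D^{kk}\ge\chi>0$. ∎

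**Proof of Theorem 2.**

*Step 1: factorization.* A lower triangular $D\in\mathcal W$ with positive diagonal can be factored as
$$
a(\zeta)D(\zeta)=\pi(1/\zeta),\qquad a(0)=I, \tag{A.13}
$$
where $a$, $\pi$ and their inverses are power series in $\mathcal W$.

To construct the factors, note that $\log D^{kk}\in\mathcal W$ by the Wiener–Lévy theorem. Split it into positive and nonpositive powers and exponentiate. This reduces the problem to a matrix with unit diagonal. Split its first nonzero subdiagonal in the same way, as $N^++N^-$. Multiplying by $I-N^+$ on the left and $I-N^-$ on the right removes that subdiagonal. At most $J-1$ such steps finish the construction, which is continuous in $D$.

Factor $D_{\mathcal V}$ likewise. From $D\iota=\iota D_{\mathcal V}$ we get
$$
(a\iota a_{\mathcal V}^{-1})(\zeta)=(\pi\iota\pi_{\mathcal V}^{-1})(1/\zeta).
$$
Both sides must equal the constant $\iota$. Thus $a\iota=\iota a_{\mathcal V}$ is nonrandom.

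There is a constant $c$ such that, for every admissible sequence and every limit, $\min_kD^{kk}(1)\ge c$ with positive probability. Otherwise a diagonal sequence would contradict Lemma A.6(b). Such realizations of $D$ lie in a compact subset of $\mathcal W$ on which the diagonal is bounded away from zero. Their factors are therefore bounded. We use such a realization whenever we bound a nonrandom limit.

*Step 2: the end of the sample.* For $t\le n+H$, define
$$
F_t=\Delta e_t+(D_n*S)_t .
$$
Since $\Delta r=\chi*S$, we have $F_t=b'\Delta z_t+(\Sigma*S)_t$ for $t\ge2$. By Lemma A.3(b) and (A.4), on $\mathcal E$,
$$
F_t=\delta(v_t)+O\big(n^{-1/6}+n^{-1/2}\gamma(v_t)\big).
$$
For $t<2$ we have $\|F_t\|\le C\sqrt n$. Lemma A.3(a) and (A.9) thus give
$$
\mathbb E\big(\|F_{n+H-i}\|1_{\mathcal E}\big)\le C(1+i),\qquad i\ge0.
$$

Combine this with Lemma A.4(a). The sequence $(F_{n+H-i})_{i\ge0}$ converges weakly in $\ell^1$ with weights $(1+i)^{-3}$. Its limit is stationary Gaussian with spectral density $f$, so it takes values in $\mathcal V$. Passing to a further subsequence makes the convergence joint with that of $D_n$.

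Wpa1, $D_n$ has factors $a_n,\pi_n$ as in (A.13). Put $\xi=a_n*F$. Then
$$
\xi_t=(a_n*\Delta e)_t+\sum_{j\ge0}\pi_{n,j}S_{t+j}. \tag{A.14}
$$
The last sum vanishes for $t>n$. With the power series $\psi_n=\{(1-\zeta)a_n\}^{-1}$, we conclude that
$$
e_{n+h}=\sum_{j<h}\psi_{n,j}\,\xi_{n+h-j}.
$$
This is a continuous function of $(D_n,F)$ and is linear in $F$. Its limit involves $a$ only through the nonrandom restriction to $\mathcal V$. Hence $e\Longrightarrow N(0,\Omega)$, where
$$
\Omega_{hh'}=\int\Phi_h\,afa^*\,\Phi_{h'}^*,\qquad \Phi_h=\zeta^{1-h}\sum_{j<h}\psi_j\zeta^j. \tag{A.15}
$$

Step 1 gives $\|\Omega\|\le C$. Each entry of the power series $(1-\zeta^H)\zeta^{h-1}\Phi_ha\mathbf 1$ has constant term one. By (A.8), the diagonal entries of $\Omega$ are therefore at least $c$.

*Step 3: the sandwich.* After reordering by rounds, $T_L(m)$ is block triangular with positive definite diagonal blocks $T_L(m^{kk})$. So it is invertible, and (4) converges weakly to
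$$
T_L(m)^{-1}T_L(\nu)T_L(m)^{-1\prime}.
$$
The range of $T_L(\nu)$ lies in $\mathcal V^L$. By Lemma A.6(a), the limit is nonrandom and is unchanged if $m$ is replaced by $m^\circ=\chi D^{-1}$.

Let $(q_0,\dots,q_{L-1})$ be block row $h$ of $T_L(m^\circ)^{-1}$, and put $Q_{h,L}=\sum_iq_i\zeta^{-i}$. Block $(h,h')$ of the limit is $\int Q_{h,L}\nu Q_{h',L}^*$. Also,
$$
\int Q_{h,L}\,m^\circ\zeta^j=1\{j=h-1\}I,\qquad 0\le j<L. \tag{A.16}
$$
Define $Q_h=\Phi_h\,\pi(1/\zeta)/(1-1/\zeta)$. By (A.13),
$$
Q_hm^\circ=\Phi_h(1-\zeta)a,
$$
which equals $\zeta^{1-h}I$ plus strictly positive powers of $\zeta$. Thus $Q_h$ also satisfies (A.16). By (A.10) and (A.15),
$$
\int Q_h\nu Q_{h'}^*=\Omega_{hh'} .
$$

We compare $Q_{h,L}$ with $Q_h$ by Céa's argument. Write $\|Q\|_\chi^2=\int\chi\|Q\|_F^2$. The matrix $D^{-1}$ is bounded and triangular, with diagonal at least $c$. Hence $D^{-1}\Upsilon$ has Hermitian part at least $cI$ for $\Upsilon=\operatorname{diag}(C,C^2,\dots,C^J)$ with $C$ large.

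For every matrix polynomial $P$ in $1/\zeta$ of degree below $L$, (A.16) gives
$$
c\|Q_h-Q_{h,L}\|_\chi^2\le\operatorname{Re}\operatorname{tr}\int(Q_h-Q_{h,L})\,m^\circ\Upsilon\,(Q_h-P)^*\le C\|Q_h-Q_{h,L}\|_\chi\|Q_h-P\|_\chi .
$$
To choose $P$, truncate the series $(1-1/\zeta)Q_h\in\mathcal W$ at degree $L$ in $1/\zeta$. Then subtract its value at $1$ times $(L+1)^{-1}\sum_{j=0}^L\zeta^{-j}$. The result vanishes at $1$, so it equals $(1-1/\zeta)P$ for an admissible $P$. By Parseval's identity, $\|Q_h-P\|_\chi\le CL^{-1/2}$. Therefore
$$
\|Q_h-Q_{h,L}\|_\chi\le CL^{-1/2}. \tag{A.17}
$$
Since $\nu\preceq C\chi I$, the limit of $\hat\Omega_L$ is within $CL^{-1/2}$ of $\Omega$.

*Step 4: the full sequence.* Among covariance matrices with diagonal in $[c,C]$, let $\Omega_n$ minimize the distance in part (a). Along each extracted subsequence, this distance tends to zero and $\Omega_n\to\Omega$. Every subsequence contains an extracted one. Both assertions follow after doubling $C$. ∎

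**Proof of Corollary 1.** By Theorem 2(b), wpa1 the ratio of $\hat s_{hk}^2$ to the corresponding entry of $\Omega_n$ is within $CL^{-1/2}$ of one. Combine this with Theorem 2(a). A diagonal argument gives the last assertion. ∎

### A.2 Proofs in Section 4

**Proof of Theorem 3.** For $J=1$, Lemmas A.5 and A.6 show that $D$ is nonrandom and that
$$
m=\chi/D,\qquad \nu/m=f/D .
$$
In (A.13) we have $\pi=\pi_0/a$ and $|a|^2=\pi_0/D$. Since $\int\log\chi=0$,
$$
\pi_0=\exp\int\log D=\exp\Big(-\int\log m\Big).
$$
The limit of $\xi$ is stationary Gaussian with spectral density $|a|^2f=\pi_0\nu/m$, and $e_{n+1}=\xi_{n+1}$. This proves (a).

For $t\le n$, (A.14) reads $\xi_t=\sum_j\pi_{n,j}S_{t+j}$. This triangular system shows that $(e_{n+1},S_n,\dots,S_{n-\ell+1})$ has a Gaussian limit. For fixed $L$, the filter that maps $S$ to $\hat\xi$ converges to $(1-1/\zeta)Q_{1,L}$. The sample autocovariances of $\hat\xi$ converge to the Fourier coefficients of $|Q_{1,L}|^2\nu$.

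Now let $L\to\infty$. By (A.17), the filter converges coefficientwise to $\pi(1/\zeta)$, and $|Q_{1,L}|^2\nu\to\pi_0\nu/m$ in $L^1$. Hence $y_{n+1}-\tilde y_{n+1}$ converges to the error of the best linear prediction of the limiting $\xi_{n+1}$ from its $\ell$ predecessors.

By the Kolmogorov–Szegő formula, the variance of this error tends to $\exp\int\log(\pi_0\nu/m)$ as $\ell\to\infty$. Jensen's inequality gives the comparison with (a). ∎

### A.3 Proofs in Section 2

**Proof of Theorem 1.** By equivariance we may take $\sigma=1$, $T=I$, $\alpha^*=0$ and $\theta^*=0$. Assumptions 1–3 then hold with $J=H=1$ and $v_t=(\Delta u_t,\Delta x_{0t}',\eta_{t-1}')'$. All OLS coefficients are nonzero almost surely. Partition $\hat\theta$ into $\hat\theta_0$ and $\hat\theta_1$. Put $\beta_1=\mathbb E\eta_tu_t$, so that $\|\beta_1\|^2=R^2$.

By the proof of Lemma A.2, we may work along a subsequence on which
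$$
\|\hat\theta_0\|^2\overset p\to s_0,\qquad \|\hat\theta_1\|^2\overset p\to s_1,\qquad \beta_1'\hat\theta_1\overset p\to2\upsilon ,
$$
with nonrandom limits. Let $\kappa_0$ be the limiting trace of the stationary block of $G^1$. Direct calculation gives, for some $\kappa>0$,
$$
f=(1+s_0+2\upsilon)\chi+s_1,\qquad D=(1+\kappa_0)(\chi+\kappa).
$$

*Step 1: the stationary block.* Condition on $u$ and the trends, and partial out the trends and the intercept. Then $\hat\theta_0$ comes from regressing a fixed vector on an iid Gaussian design with $n-1-p_1$ rows. Each diagonal entry of the inverse Gram matrix is the reciprocal of a chi-square variable with $n-p$ degrees of freedom.

By rotation invariance, the law of $\|\hat\theta_0\|^2/\|r\|^2$ is unchanged if the fixed vector is replaced by an independent standard Gaussian one. These two facts give
$$
\kappa_0=\frac{\tau-\tau_1}{1-\tau},\qquad s_0=\frac{\kappa_0}{1-\tau}\int\nu .
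$$

*Step 2: the symbol.* Put $\phi=\kappa/(\chi+\kappa)$, so that $m=(1-\phi)/(1+\kappa_0)$. Since $\int m=1-\tau$, we get $\int\phi=\tau_1$. The identity $\int(\chi+\kappa)^{-1}=(\kappa^2+4\kappa)^{-1/2}$, with its derivative and its integral in $\kappa$, then gives
$$
\kappa=\frac{4\tau_1^2}{1-\tau_1^2},\qquad \int\phi^2=\frac{\tau_1(1+\tau_1^2)}2,\qquad \pi_0=(1+\kappa_0)\frac{1+\tau_1}{1-\tau_1}=\frac{1+\tau_1}{1-\tau}.
$$

*Step 3: the normal equations.* For nonrandom $\beta$ of bounded norm,
$$
\frac1n\sum_tr_tz_t'\beta=\frac1n\sum_tS_tv_t'\beta+o_p(1)=\int\frac{b'\Gamma\beta}D+o_p(1). \tag{A.18}
$$
The first equality holds because $\sum_t(\beta'\Lambda z_{t-1}/n)^2=O_p(1)$.

For the second, (A.11) identifies the weak limit of $\chi$ times the cross-periodogram of $S$ and $v'\beta$. Since $m=\chi/D$, this determines the limit away from $\zeta=1$. The sequence $v_t'\beta$ has bounded spectral density, and $\|S\|^2\le Cn$. By the Cauchy–Schwarz inequality, an arc of length $\epsilon$ around $1$ carries mass at most $C\sqrt\epsilon$ wpa1. This proves (A.18).

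Apply (A.18) to the identities $\sum_tr_tx_{1t}'\beta_1=0$ and $\sum_tr_tu_t=\sum_tr_t^2$. The real parts of the limiting numerators are $-R^2\chi/2-2\upsilon$ and $(1+\upsilon)\chi$, respectively. Hence
$$
\upsilon=-\frac{R^2\tau_1}{1+\tau_1},\qquad \int\nu=(1+\upsilon)(1-\tau).
$$
This gives the limit of GCV, and also $s_0=\kappa_0(1+\upsilon)$.

*Step 4: the forecast variance.* For some constant $\upsilon'$ we can now write
$$
\frac\nu m=\frac fD=1+\upsilon+\frac{\upsilon(1-\phi)+\upsilon'\phi}{1+\kappa_0}.
$$
The equation $\int\nu=(1+\upsilon)\int m$ becomes $\upsilon\int(1-\phi)^2+\upsilon'\int\phi(1-\phi)=0$. Thus
$$
\upsilon'=-\upsilon\,\frac{(1-\tau_1)(2+\tau_1)}{\tau_1(1+\tau_1)},\qquad \int\frac\nu m=1+\upsilon\,\frac{\tau+\tau_1}{1+\tau_1}.
$$
By Theorem 3(a), multiplying the last expression by $\pi_0$ gives the forecast variance. It does not depend on the subsequence. Finally, $\nu/m$ is constant exactly when $\upsilon=0$, as claimed in Remark 4. ∎
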